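# A Sharp Threshold for the Sizes of Markov Equivalence Classes, and the Tail of Their Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which numbers occur as the size of a Markov equivalence class of DAGs, and how often. Let $\lambda=\ln N/\ln\ln N$. We show that every $N$ is the size of a class on at most $(2+o(1))\lambda$ vertices, and that the constant 2 is optimal for odd $N$. It follows that the first positive integer which is not a class size on $n$ vertices is $(n!)^{1/2+o(1)}$. The number of distinct sizes is nevertheless $(n!)^{1-o(1)}$.

We also determine the tail of the size distribution on the logarithmic scale. Consider a uniformly random labelled DAG, or a uniformly random class, on $n\ge 3\lambda$ vertices. As $N\to\infty$, the class has size at least $N$ with probability $2^{-(1/2+o(1))\lambda^2}$. For odd $N$, it has size exactly $N$ with probability $2^{-(2+o(1))\lambda^2}$.

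## 1 Introduction

Conditional independencies determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The size of the equivalence class measures the uncertainty that remains, and much work has gone into computing it. Ganian, Hamm and Talvitie (2020) refined the root-picking method of He, Jia and Yu (2015) to run in polynomial time on clique-trees with polynomially many subtrees. Wienöbst, Bannach and Liśkiewicz (2021) then achieved polynomial time in general.

Less is known about the numbers that these algorithms return. On $n$ vertices, paths give the sizes $1,\dots,n$ and the complete graph gives the maximum $n!$. We ask which of the numbers in between occur, and how likely each of them is. Our starting point is the example with which Ganian, Hamm and Talvitie conclude: a clique together with independent vertices attached to large subsets of it. Graphs of this shape make their algorithm take exponential time. With a small attachment, they also turn out to encode arbitrary integers.

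**Related Work.** Gillispie and Perlman (2001; 2002) enumerated all classes on up to ten vertices and tabulated their sizes. They noticed that large composite sizes are more frequent than large prime ones, and suggested that products over independent components are the cause. Wagner (2013) proved that a positive proportion of all labelled DAGs are alone in their class. Schmid and Sly (2022) proved that the ratio of classes to DAGs tends to a positive constant, and that the class size of a uniformly random DAG has a superpolynomially decaying tail. This is the closest earlier result to ours. Other random models were studied by Katz et al. (2019), Jahn, Eberhardt and Schulman (2025), and Engel and Schmid (2026). He and Yu (2016) and Radhakrishnan, Solus and Uhler (2018) gave formulas and bounds for special skeletons.

Finding the smallest object with a prescribed count is a classical problem for spanning trees (Sedláček 1970). It has also been studied for linear extensions (Kravitz and Sah 2021) and other counting functions (Chan and Pak 2024). We are not aware of earlier asymptotic results of this kind for Markov equivalence.

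**Contribution.** Let $\mu(N)$ be the least number of vertices of a class of size $N$, and let $\lambda=\lambda(N)=\ln N/\ln\ln N$. Our main result is a construction which shows that
$$\mu(N)\le(2+o(1))\lambda$$
for all $N$ (Theorem 8). The inequality $N\le n!$ only gives $\mu(N)\ge(1-o(1))\lambda$. We close this gap for odd $N$, and more generally whenever the exponent of 2 in $N$ is $o(\lambda)$, by finding a parity obstruction (Theorem 12). Hence the sizes on $n$ vertices have a threshold at $(n!)^{1/2+o(1)}$: every integer below it occurs, and no odd integer above it does (Corollary 13). There are $(n!)^{1-o(1)}$ distinct sizes in total (Corollary 9).

The construction and the obstruction also give the asymptotics of the size distribution stated in the abstract (Theorem 17). For example, on the logarithmic scale, the probability of the size $m!+1$ is the fourth power of the probability of the size $m!$. On this scale, odd composite numbers are just as rare as primes.

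## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and $v_p(N)$ for the exponent of the prime $p$ in $N$.

**DAGs and Equivalence.** All graphs are labelled. For a vertex $v$ of a DAG, $\mathrm{pa}(v)$ is its set of parents and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ is its *family*. A *source* is a vertex without parents. An *immorality* is an induced subgraph $a\to v\leftarrow b$. Two DAGs are Markov equivalent if and only if they have the same skeleton and the same immoralities (Verma and Pearl 1990). A *class* is a Markov equivalence class.

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{fa}(u)$. Distinct vertices have distinct families, so distinct covered edges have distinct heads. Reversing a covered edge yields an equivalent DAG, and any two equivalent DAGs are connected by a sequence of such reversals (Chickering 1995).

The edges whose direction varies within a class form an undirected graph on its vertex set, whose connected components are the *chain components*. Each chain component induces a chordal subgraph of the skeleton. In every member of the class, the vertices of a chain component have the same parents outside it (Andersson, Madigan, and Perlman 1997).

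**Moral Acyclic Orientations.** A *MAO* of an undirected graph is an acyclic orientation without immoralities. The MAOs of a chordal graph $G$ form one class, whose size we denote by $\#(G)$. If $G$ is connected, every MAO has exactly one source (He, Jia, and Yu 2015). We write $\#_v(G)$ for the number of MAOs with source $v$.

**Enumeration of DAGs.** The number of DAGs on $[n]$ is
$$a_n=\Theta\bigl(n!\,2^{\binom n2}\theta^{-n}\bigr),\qquad\theta=1.488\ldots$$
(Robinson 1973; Stanley 1973). The number of those without a covered edge is $\Omega(a_n)$ (Wagner 2013). We need these two facts only in Section 6.

## 3 The Building Blocks

**Split Graphs.** Put $g(x)=x\cdot x!$. We have $g(1)=1$, and the ratios $g(x+1)/g(x)=(x+1)^2/x$ increase for $x\ge1$. Hence
$$g(x)g(y)\le g(x+y-1)\qquad(x,y\ge1).\tag{1}$$

Let $\mathcal F$ be a multiset of nonempty proper subsets of $K=[m]$. The connected chordal graph $G_{\mathcal F}$ consists of a clique on $K$ and, for each member of $\mathcal F$, an *outer* vertex whose neighbourhood is that member. A *chain* is a sequence $S_1\subsetneq\dots\subsetneq S_\ell$ of members, where $\ell\ge0$ and copies are distinguished. With $S_0=\emptyset$, its *weight* is
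$$(m-|S_\ell|)!\,\prod_{i=1}^{\ell}g(|S_i|-|S_{i-1}|).$$

**Lemma 1.** *$\#(G_{\mathcal F})$ is the total weight of all chains.*

*Proof.* A MAO orders $K$ linearly. Call an outer vertex *active* if it has a child. By acyclicity, the children of an active vertex $u$ form a final segment of its neighbourhood, and so include its last neighbour $y$. Every predecessor of $y$ in $K$ is a parent of $y$ and must therefore be adjacent to $u$. Thus the neighbourhood of $u$ is an initial segment of $K$.

Two outer vertices cannot share a child. So the neighbourhoods of the active vertices $u_1,\dots,u_\ell$ form a chain $S_1\subsetneq\dots\subsetneq S_\ell$, and $u_i$ has no child in $S_{i-1}$. The MAO is determined by this chain, the order within each $S_i\setminus S_{i-1}$ and within $K\setminus S_\ell$, and the first child of each $u_i$. The number of these choices is the weight of the chain.

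Conversely, given such choices, place each $u_i$ directly before its first child and place the other outer vertices last. The parents of an outer vertex then lie in $K$. A vertex of $K$ has at most one outer parent $u_i$, and in that case its other parents lie in $S_i$. So this order induces a MAO. □

**Lemma 2.** *If $|\mathcal F|\le cm$, the total weight of all chains is at most $e^{ec}g(m)$. This remains true if $(m-|S_\ell|)!$ is replaced by $g(m-|S_\ell|)$ in the weights.*

*Proof.* We have $m!/(m-\ell)!\ge(m!)^{\ell/m}\ge(m/e)^\ell$. By (1), a chain with $\ell$ members therefore has weight at most $g(m-\ell)\le g(m)(e/m)^\ell$. There are at most $(cm)^\ell/\ell!$ such chains. □

**Gluing.** A connected chordal graph $H$ with a distinguished vertex $v$ has *type* $(r,\sigma)$ if $\#_v(H)=r$ and $\#(H)=r+\sigma$. Suppose that a connected chordal graph $G$ shares exactly the vertex $v$ with $H$. An orientation of $G\cup H$ is a MAO if and only if both restrictions are MAOs and $v$ has parents on at most one side. Hence
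$$\#(G\cup H)=r\,\#(G)+\sigma\,\#_v(G).\tag{2}$$

**Lemma 3.** *For all integers $k\ge0$ and $14\cdot3^k\le\sigma\le34\cdot4^k$, there is a graph of type $(3^k,\sigma)$ with at most $7k+35$ vertices.*

*Proof.* For $k=0$, take a star with $\sigma$ leaves and distinguish its centre.

For the inductive step we use the *gem*, which is a path on four vertices together with a dominating vertex. By Lemma 1 it has 14 MAOs. The dominating vertex is the source of 4 of them, each end of the path of 2, and each inner vertex of the path of 3.

Glue a graph of type $(r,\sigma')$ to a gem vertex which is the source of $\alpha\in\{2,4\}$ MAOs of the gem. Distinguish an inner vertex of the path and attach $\delta$ leaves to it. By (2) and the uniqueness of sources, the result has type
$$\bigl(3r,\ (11+3\delta)r+\alpha\sigma'\bigr).$$

Let $r=3^{k-1}$. Take $\alpha=4$ if $\sigma\ge78r$, and $\alpha=2$ otherwise. As $3r$ is odd, some $\delta\in\{0,\dots,\alpha-1\}$ makes $\sigma'=(\sigma-(11+3\delta)r)/\alpha$ an integer. If $\alpha=4$, then $58r/4\le\sigma'\le34\cdot4^{k-1}$. If $\alpha=2$, then $14r\le\sigma'<34r$. In both cases the induction hypothesis applies, and we have added at most seven vertices. □

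We will glue such a graph to the vertex 1 of $G_{\mathcal F}$. For arbitrary positive integers $r$ and $\sigma$, define
$$\Psi=r\,\#(G_{\mathcal F})+\sigma\,\#_1(G_{\mathcal F}).\tag{3}$$
By (2), adding the member $\{1\}$ to $\mathcal F$ increases $\#(G_{\mathcal F})$ by $\#_1(G_{\mathcal F})$. So $\Psi$ is the sum over all chains of $\mathcal F$ with one additional *virtual* member $\{1\}$, where the weight of a chain is multiplied by $\sigma$ if it uses this member and by $r$ otherwise.

The chains through a member $S$ contribute $F(S)B(S)$ to $\Psi$. Here $F=\sigma$ for the virtual member, and otherwise
$$F(S)=r\,g(|S|)+\sum_{T\subsetneq S}F(T)\,g(|S|-|T|),$$
while
$$B(S)=(m-|S|)!+\sum_{T\supsetneq S}g(|T|-|S|)\,B(T).$$
The sums range over members, including the virtual one.

**Arithmetic.** Define
$$f(0)=r,\qquad f(1)=\sigma,\qquad f(a)=\sum_{x=1}^{a}g(x)f(a-x)\quad(a\ge2).$$
If the members properly contained in $[a]$ are the virtual member and one copy of each of $[2],\dots,[a-1]$, then $F([a])=f(a)$.

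**Lemma 4.** *For every prime $p$ there is an integer $\pi_p\ge1$, independent of $r$ and $\sigma$, such that $f(a)\equiv\sigma\pmod p$ for all positive $a\equiv1\pmod{\pi_p}$.*

*Proof.* Put $f(a)=0$ for $a<0$. Modulo $p$ we have $g(x)\equiv0$ for $x\ge p$ and $g(p-1)\not\equiv0$. So for $a\ge2$, the vector $(f(a),\dots,f(a-p+2))$ is the image of $(f(a-1),\dots,f(a-p+1))$ under a fixed invertible matrix over $\mathbb F_p$. Let $\pi_p$ be the order of this matrix. □

The next lemma is the usual mixed-radix expansion.

**Lemma 5.** *Let $c_0,\dots,c_\ell$ be positive integers with running gcds $\gamma_j=\gcd(c_0,\dots,c_j)$. Suppose that for each $j\ge1$ there is an integer $1\le Q_j\le Q$ with $\gamma_{j-1}\mid Q_jc_j$. Then every multiple of $\gamma_\ell$ equals $\sum_jz_jc_j$ for integers $z_0,\dots,z_\ell$ with $0\le z_j<Q$ for $j\ge1$.*

*Proof.* Modulo $\gamma_{\ell-1}$, the multiples of $c_\ell$ are exactly the multiples of $\gamma_\ell$, and they repeat with period $Q_\ell$. Subtract a suitable $z_\ell c_\ell$ and use induction. □

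We call $Q_j$ a *multiplier* for $c_j$.

## 4 Realising Every Size

We build a family $\mathcal F$ for which $\Psi$ is an affine function of many adjustable digits. It has four kinds of members. About $m$ *prefixes* give control modulo powers of small primes. Two *rails* give control modulo powers of the other primes. *Probes* read off weights from the prefixes and rails, and shared *counters* multiply these weights by digits. The last three kinds need only a small fraction of $m$ members.

**Parameters.** Fix a prime $L\ge7$. Let $\Delta$ be a positive common multiple of $L$ and all $\pi_p$ with $p\le L$. Put
$$q=(4\Delta+16)(\Delta+9),\qquad s=q(q+2)+3,\qquad\kappa=6\,g(s-3).$$
These numbers, and all implied constants in this section, depend only on $L$. We assume throughout that $m$ is sufficiently large in terms of $L$. Put
$$t=m-s,\qquad b=\lceil m^{1/(4\Delta+16)}\rceil,\qquad u=q(q+2)(b^2+1),\qquad h_i=t-i\Delta.$$

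The *reservoir* is the set $\{t-u+1,\dots,t\}$. Let $I$ be the largest $i$ with $h_i\ge u+L+1$, and let $I'$ be the largest $i$ with $h_i\ge L+1$. Then $I<I'$, $h_I=\Theta(b^2)$ and $h_{I'}\le s$. An index $i$ is *early* if $0\le i\le I$, and *late* if $I<i\le I'$.

**Prefixes and Rails.** The family contains one copy of $[a]$ for $2\le a\le m-2$, and an adjustable number $\nu$ of copies of $[m-1]$. We also count the virtual member as a prefix. All other members will contain $m$, so $F([a])=f(a)$.

Let $x_0^+=2$ and $x_0^-=3$, and let $x_j^+=jL$ and $x_j^-=jL+1$ for $j\ge1$. For $1\le j\le I'\Delta/L$ define
$$X_j^\pm=\bigl(\{2,\dots,jL+1\}\cup\{m-1,m\}\bigr)\setminus\{x_{j-1}^\mp,x_j^\mp\}.$$
The family contains one copy of each of these rail sets except $X_1^-$, and we put $F(X_1^-)=0$.

We have $|X_j^\pm|=jL<t$. The members still to be defined have size at least $t$, and all prefixes contain 1. So the members properly contained in $X_j^\pm$ are $X_{j-1}^\pm$, if present, and all rail members of index at most $j-2$. The latter cancel in the difference, and induction from $F(X_1^+)=r\,g(L)$ gives
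$$F(X_j^+)-F(X_j^-)=r\,g(L)^j.\tag{4}$$

**Counters.** Split the reservoir into *cells* of $q+2$ vertices, indexed by the pairs $(j,\ell)$ with $1\le j\le q$ and $0\le\ell\le b^2$. In each cell fix sets $E_1\subset\dots\subset E_q$ with $|E_i|=i+2$.

Each cell is assigned a vector $\xi\in\mathbb Z^q$. If $\ell=0$, then $\xi=0$. Otherwise $\xi=(b,\dots,b,\ell,0,\dots,0)$, with $\ell$ in position $j$. For each cell, the family contains $\xi_1$ copies of $K\setminus E_1$ and $\kappa\xi_i$ copies of $K\setminus E_i$ for each $i\ge2$. There are $O(b^4)$ of these counter members.

**Probes.** A probe is a member $K\setminus(J\cup Z)$ given by a *key* $J$ of size 3 and a disjoint *padding* $Z$ of size $s-3$. The keys of an index $i\le I'$ come in pairs:

- The *prefix keys* are $J^+=\{i\Delta+2,m-2,m-1\}$ and $J^-=\{i\Delta+1,m-2,m-1\}$.
- For $i\ge1$ and $j=i\Delta/L$, the *rail keys* are $J^\pm=\{1,x_j^\mp,x_{j+1}^\pm\}$.

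For late $i$, the padding is $\{t+1,\dots,m-3\}$. For early $i$, the keys avoid the reservoir, and the padding may be any union of cells $(1,\ell_1),\dots,(q,\ell_q)$.

All probes have size $t$ and contain $m$. Hence no chain contains two probes, or both a probe and $[m-1]$.

**Lemma 6.** *A late probe $P$ has $B(P)=s!$. For every early key and every integer $0\le z\le m^{\Delta+9}$, some padding gives a probe $P$ with $B(P)=s!+\kappa z$.*

*Proof.* The members properly containing $P$ are the counter members $K\setminus E$ with $E\subseteq J\cup Z$. For a late probe there are none, because $J\cup Z$ has at most two reservoir vertices.

For an early probe they are the members belonging to the $q$ chosen cells. Members of different cells are incomparable. The nonempty chains within a cell with vector $\xi$ contribute $\kappa\,\varphi(\xi)$ to $B(P)$, where $\varphi$ is a multilinear polynomial that depends only on $L$. Its constant term is zero and all its other coefficients are positive integers. The coefficient of $\xi_1$ is $g(s-3)\cdot3!/\kappa=1$.

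Let $\varphi_{j,\ell}$ be the value of $\varphi$ for the cell $(j,\ell)$. Then $\varphi_{1,\ell}=\ell$. For $j\ge2$, the sequence $\varphi_{j,0},\dots,\varphi_{j,b^2}$ starts at 0, increases in steps of at most $\varphi(1,\dots,1)\,b^{j-1}\le b^j$, and reaches at least $b^{j+1}$. Choosing $\ell_j$ greedily and using induction on $j$, we can write every integer between 0 and $b^{j+1}$ as $\varphi_{1,\ell_1}+\dots+\varphi_{j,\ell_j}$. Finally, $b^{q+1}\ge m^{\Delta+9}$. □

We call $z$ the *digit* of the probe. For $0\le i\le I'$ define
$$A_i=r\,g(L)^{i\Delta/L}g(h_i),\qquad C_i=f(i\Delta+1)\,g(h_i-1),\qquad M_i=(h_i-1)\,g(h_i).$$

**Lemma 7.** *The value $F(P)$ of a probe does not depend on the choice of its padding. It equals $A_0$ for the key $\{1,m-2,m-1\}$. The value for $J^+$ exceeds the value for $J^-$ by $C_i$ for the prefix keys of index $i$, and by $A_i$ for the rail keys of index $i$.*

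*Proof.* Only prefixes and rail members can lie properly inside a probe. Every padding of index $i$ avoids $[i\Delta+L+1]\cup\{m-1,m\}$.

A probe with key $\{a+1,m-2,m-1\}$ contains no rail member, and it contains exactly the prefixes $[1],\dots,[a]$. So $F(P)=\sum_{x=0}^af(x)g(t-x)$, which proves the claims about prefix keys.

A probe with key $\{1,x_j^\mp,x_{j+1}^\pm\}$ contains no prefix. It contains $X_j^\pm$ and all rail sets of smaller index. It does not contain $X_{j+1}^\pm$, which has the element $x_{j+1}^\pm$. All remaining rail sets have the element $x_j^\mp$, so it does not contain them either. By (4), the difference is $r\,g(L)^jg(t-jL)=A_i$. □

We now insert the probes. Let $\Lambda=\kappa h_I^{\Delta+3}$.

- One probe has key $\{1,m-2,m-1\}$ and a digit $0\le z_0\le m^{\Delta+9}$.
- Each early pair of keys gets a probe with key $J^+$ and digit $z$, and a probe with key $J^-$ and digit $m^{\Delta+3}-z$, where $0\le z\le m^{\Delta+3}$.
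- Each late pair of keys gets $z$ probes with key $J^+$ and $\Lambda-z$ probes with key $J^-$, where $0\le z\le\Lambda$.

The number $z$ is denoted by $z_i$ for the rail keys of index $i$, and by $z_i'$ for its prefix keys. Lemmas 6 and 7 give
$$\Psi=\Psi_0+\nu f(m-1)+s!\sum_{i\text{ late}}(z_iA_i+z_i'C_i)+\kappa\sum_{i\text{ early}}(z_iA_i+z_i'C_i),\tag{5}$$
where $\Psi_0$ does not depend on $\nu$, the $z_i$ or the $z_i'$.

There are at most $2m/L$ rail members, at most $4m/L+4$ early probes, and $O(b^{2\Delta+8})=O(\sqrt m)$ late probes. For $\nu\le\Lambda$ we thus have
$$|\mathcal F|\le(1+6/L)m+O(\sqrt m)\le2m.\tag{6}$$

**Choosing the Digits.** We use three divisibility properties.

- **(D1)** If $\sigma\equiv1\pmod{L!}$, then $\gcd(A_i,C_i)\mid M_i$. Indeed, $M_i$ is a common multiple of $g(h_i)$ and $g(h_i-1)$. We always take $r$ to be a power of 3, so $r\,g(L)^{i\Delta/L}$ has no prime factor above $L$. By Lemma 4 it is coprime to $f(i\Delta+1)$.
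- **(D2)** Both $A_i$ and $C_i$ are multiples of $(h_i-1)!$. For $i\ge1$, the quotient $M_{i-1}/(h_i-1)!$ is an integer and is at most $h_{i-1}^{\Delta+3}$.
- **(D3)** For $i\ge1$ we have $A_{i-1}\mid QA_i$, where $Q=h_{i-1}\cdot h_{i-1}!/h_i!\le m^{\Delta+1}$.

We can now prove the main result.

**Theorem 8.** *For every $\varepsilon>0$ and every sufficiently large $N$, there is a connected chordal graph with exactly $N$ MAOs and at most $(2+\varepsilon)\lambda(N)$ vertices.*

*Proof.* Choose $L$ with $6/L<\varepsilon$. Let $m$ be the largest integer such that $m\equiv2\pmod{\pi_p}$ for all primes $p\le s$ and $3^{\sqrt m}m^2m!\le N$. Choose $r=3^k$ with
$$r\,m^2m!\le N<3r\,m^2m!.$$
By the maximality of $m$ we have $k=\sqrt m+O(\ln m)$.

Put $\Gamma=\kappa M_I$. This is a multiple of $L!$, and $\ln\Gamma=O(b^2\ln b)=o(\sqrt m)$. So $r/\Gamma$ and $(4/3)^k$ both exceed every fixed power of $m$. We achieve $\Psi=N$ in three steps.

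*Step 1: the residue modulo $\Gamma$.* For now, let $\sigma=1$ and let all early $z_i,z_i'$ be zero. Apply Lemma 5 to the list
$$\Gamma,\ \ s!A_{I+1},\ s!C_{I+1},\ \dots,\ s!A_{I'},\ s!C_{I'},\ \ f(m-1).$$
By (D1), the running gcd before a term of index $i$ divides $\kappa\,s!\,M_{i-1}$. By (D2), that term has a multiplier at most $\Lambda$.

The running gcd before the last term divides $s!M_{I'}$. This number is $O(1)$, so it is at most $\Lambda$, and its prime factors are at most $s$. By Lemma 4, none of them divides $f(m-1)$. The gcd of the whole list is therefore 1. By (5), we can choose $\nu$ and the late $z_i,z_i'$, all below $\Lambda$, such that $\Psi\equiv N\pmod\Gamma$. We fix these choices.

*Step 2: the magnitude.* For the current family write $\Phi=\#(G_{\mathcal F})$ and $\Phi_1=\#_1(G_{\mathcal F})$. By (3) and Step 1, $r\Phi+\sigma\Phi_1\equiv N\pmod\Gamma$ for every $\sigma\equiv1\pmod\Gamma$. The chain consisting of the virtual member alone has weight $(m-1)!$, so Lemma 2 and (6) give
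$$(m-1)!\le\Phi_1\le\Phi=O(m\cdot m!).$$

Let $\sigma$ be the largest integer with $\sigma\equiv1\pmod\Gamma$ and
$$r\Phi+\sigma\Phi_1\le N-\kappa m^{\Delta+8}A_0.$$
Since $A_0=r\,g(m-s)$ and $s>\Delta+9$, the subtracted term is $o(r\,m!)$. It follows that $\sigma=\Omega(mr)$ and $\sigma\le3m^3r$. In particular,
$$14\cdot3^k\le\sigma\le34\cdot4^k.\tag{7}$$

The number $Y=(N-r\Phi-\sigma\Phi_1)/\kappa$ is a multiple of $M_I$. As $\Gamma\Phi_1\le A_0$, the maximality of $\sigma$ gives
$$m^{\Delta+8}A_0\le Y\le m^{\Delta+9}A_0.\tag{8}$$

*Step 3: the exact value.* With this $\sigma$, apply Lemma 5 to the list
$$A_0,\ A_1,\ \dots,\ A_I,\ \ C_0,\ C_1,\ \dots,\ C_I.$$
We claim that every term after the first has a multiplier at most $m^{\Delta+3}$. For $A_1,\dots,A_I$ this follows from (D3). For $C_1,\dots,C_I$ it follows from (D1) and (D2).

For $C_0$, consider $\gamma=\gcd(A_0,\dots,A_I)$, which divides $3^kg(t)$. Legendre's formula gives $v_3(g(L))=v_3(L!)\le(L-1)/2$ and $v_3(t!)=t/2-O(\ln t)$. Hence
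$$v_3(\gamma)\le v_3(A_I)\le(1-1/L)\,t/2+O(\sqrt m)\le v_3(t!).$$
So $\gamma$ divides $g(t)=t^2(t-1)!$, and $t^2$ is a multiplier for $C_0$. This proves the claim.

By (D1), the gcd of the list divides $M_I$ and hence $Y$. We obtain
$$Y=\sum_{i\text{ early}}(z_iA_i+z_i'C_i),$$
where all coefficients other than $z_0$ lie in $[0,m^{\Delta+3})$.

It remains to bound $z_0$. By (1), $A_i\le A_0$. Lemma 2, applied to the prefixes inside $[a]$, gives $f(a)\le e^e\sigma g(a)$ for $a\ge1$. Therefore $C_i\le e^e\sigma g(t)\le m^4A_0$. The terms other than $z_0A_0$ are fewer than $m$, so they sum to at most $m^{\Delta+8}A_0$. Now (8) gives $0\le z_0\le m^{\Delta+9}$.

All digits are thus admissible, and by (5) they yield $\Psi=N$. By (7) and Lemma 3, there is a graph of type $(r,\sigma)$ on $O(\sqrt m)$ vertices. Gluing it to the vertex 1 of $G_{\mathcal F}$ gives a connected chordal graph with exactly $N$ MAOs. By (6), it has at most $(2+6/L)m+O(\sqrt m)$ vertices. Finally, $m!\le N$ implies $m\le(1+o(1))\lambda(N)$. □

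If we only want many different sizes, the prefixes can be omitted.

**Corollary 9.** *The classes on $n$ vertices have $(n!)^{1-o(1)}$ distinct sizes.*

*Proof.* No size exceeds $n!$. For the lower bound, glue nothing, so that $r=1$. Keep only the rails, the counters and the early probes with rail keys. None of the rails or of these probes contains a prefix, so the computation above gives
$$\#(G_{\mathcal F})=\Psi_0+\kappa\sum_{i=1}^Iz_iA_i$$
for some $\Psi_0$ independent of the digits. By (D3) and Lemma 5, the sum takes at least $A_0/\gcd(A_0,\dots,A_I)\ge A_0/A_I$ values modulo $A_0$. Since $A_I=e^{O(m)}$, this is $m^{m-o(m)}$. The graph has at most $(1+4/L+o(1))m$ vertices. We may add isolated vertices, and $L$ may be arbitrarily large. □

## 5 On Classes of Odd Size

We now show that the factor 2 in Theorem 8 cannot be avoided. For a DAG and a vertex set $S$, put
$$\chi(S)=|\{u:\mathrm{fa}(u)=S\}|-|\{v:\mathrm{pa}(v)=S\}|.$$
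Up to its sign and its values at the empty and the full set, this is the *standard imset* of Studený (2005). Reversing a covered edge leaves $\chi$ unchanged, so $\chi$ depends only on the class.

If $c(u)$ is the number of covered edges leaving $u$, then
$$\chi(\mathrm{fa}(u))=1-c(u).\tag{9}$$
Call $S$ *terminal* if $\chi(S)=1$. The terminal sets are exactly the families of the vertices with $c(u)=0$. So the number $d$ of vertices with $c(u)\ge1$ is the same for all members of the class, and we call it the *rank* of the class. For the MAOs of a chordal graph, it is the number of vertices minus the number of maximal cliques, a quantity which Porwal, Srivastava and Sinha (2021) used to bound numbers of interventions.

Let $W$ be the union of the chain components with at least two vertices, and let $w=|W|$. Both ends of every covered edge lie in $W$.

**Lemma 10.** *A class of rank $d$ has at most $2^ww^d$ members, where $0^0=1$. Consequently, for every constant $C$, a class of size at least $N$ with $w\le C\lambda(N)$ has rank at least $(1-o(1))\lambda(N)$.*

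*Proof.* A DAG is determined by the set of its families. To see this, suppose that we have identified the families of the vertices in a set $U$. Unless we are done, acyclicity gives an unassigned family with exactly one vertex outside $U$. It must be the family of that vertex.

The vertices outside $W$ have the same terminal families in all members. Consider the other $w-d$ terminal sets. In a given member, choose one outgoing covered edge at each vertex that has one. The chosen edges have distinct heads, so they split $W$ into directed paths, one for each of these terminal sets.

For each of these terminal sets, record the vertices of its path from the end backwards, omitting the first vertex of the path. Since $\mathrm{fa}(u)=\mathrm{fa}(v)\setminus\{v\}$ for a covered edge $u\to v$, the record determines all families. The lists have total length $d$. There are at most $2^w$ choices for their lengths and $w^d$ choices for their entries.

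The second claim follows from $d\ln(C\lambda)\ge\ln N-C\lambda$. □

The next proof writes the size as a signed sum of products of factorials. Signed corrections for separators also appear in the algorithm of Wienöbst, Bannach and Liśkiewicz (2021).

**Lemma 11.** *A class of size $N$ and rank $d$ has a member with at least $2d-2v_2(N)$ covered edges.*

*Proof.* A *marking* of a member $D$ is a set $M$ of covered edges with distinct tails. By (9), $1=\prod_u\bigl(\chi(\mathrm{fa}(u))+c(u)\bigr)$. Expanding the product and summing over the class gives
$$N=\sum_{(D,M)}\ \prod_{u\text{ is not a tail in }M}\chi(\mathrm{fa}_D(u)).$$

A marking splits the vertices into directed paths, some of which may be single vertices. For each path, record its vertex set $U$ and the parent set $P$ of its first vertex. Call the set of these pairs $(U,P)$ the *shape* of $(D,M)$. The last vertex of the path has family $P\cup U$, so the product above depends only on the shape.

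The pair $(D,M)$ is determined by its shape and the order of each path. Reversing a marked edge changes only the parent sets of its two ends. It swaps them on their path, whose consecutive edges are again covered, and it preserves the shape. So all orders of all paths occur within the class, and
$$N=\sum_{\text{shapes}}\ \prod_{(U,P)}|U|!\;\chi(P\cup U).$$

Some term of this sum is not divisible by $2^{v_2(N)+1}$. In particular, it is nonzero. Take a pair $(D,M)$ of that shape. As $v_2(x!)\ge(x-1)/2$, we have
$$|M|=\sum_{(U,P)}(|U|-1)\le2v_2(N).$$
By (9), every vertex $u$ that is not a tail in $M$ has $c(u)\ne1$. Thus all but $|M|$ of the $d$ vertices with $c(u)\ge1$ have $c(u)\ge2$. □

**Theorem 12.** *As $N\to\infty$,*
$$(2-o(1))\lambda(N)-2v_2(N)\le\mu(N)\le(2+o(1))\lambda(N).$$
*In particular, $\mu(N)\sim2\ln N/\ln\ln N$ whenever $v_2(N)=o(\lambda(N))$. This covers the odd integers, as well as a set of integers of density one.*

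*Proof.* The upper bound is Theorem 8. For the lower bound, consider a class of size $N$ on $n\le2\lambda$ vertices. By Lemmas 10 and 11, some member has at least $(2-o(1))\lambda-2v_2(N)$ covered edges. Their heads are distinct, so $n$ is at least this large. □

**Corollary 13.** *Fix $\varepsilon>0$ and let $n$ be sufficiently large. Every positive integer up to $(n!)^{1/2-\varepsilon}$ is the size of a class on $n$ vertices. Every size $N\ge(n!)^{1/2+\varepsilon}$ of a class on $n$ vertices satisfies $v_2(N)\ge(\varepsilon-o(1))n$.*

*Proof.* For fixed $\alpha>0$ we have $\lambda((n!)^\alpha)\sim\alpha n$, and $\lambda$ is eventually increasing. The first claim thus follows from Theorem 8, using paths for bounded $N$ and adding isolated vertices.

For the second claim, Lemma 10 gives $N\le2^nn^d$ and hence $d\ge(1/2+\varepsilon-o(1))n$. Lemma 11 gives $n\ge2d-2v_2(N)$. □

## 6 The Size Distribution

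Let $\mathbf D$ be a uniformly random DAG on $[n]$. All estimates in this section are uniform in $n$. The asymptotics of $a_n$ give
$$\frac{n!}{(n-j)!}\cdot\frac{2^{j(n-j)}a_{n-j}}{a_n}=\Theta\bigl(\theta^j\,2^{-\binom j2}\bigr)\qquad(0\le j\le n).\tag{10}$$

**Planting a Class.** A class on few vertices can be placed at the start of a large DAG.

**Lemma 14.** *Let $k=\mu(N)+1$ and $n\ge k$. The class of $\mathbf D$ has size $N$ with probability at least $2^{-k^2/2-O(k\log k)}$.*

*Proof.* For each $k$-set $U\subseteq[n]$, fix a DAG $D_0$ on $U$ whose class has size $N$ and which has an isolated vertex $z$. Fix another vertex $y\in U$. On $[n]\setminus U$, choose any DAG $D_1$ without covered edges. Add edges from $U$ to $[n]\setminus U$, subject only to every source of $D_1$ receiving edges from both $y$ and $z$.

No edge of $D_1$ is covered in the resulting DAG. If an edge $u\to v$ leaving $U$ were covered, then $v$ would be a source of $D_1$. Thus $\mathrm{fa}(u)$ would contain both $y$ and $z$, which is impossible. The same holds with any DAG equivalent to $D_0$ in its place. By Chickering's theorem, the resulting DAG has a class of size $N$.

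By (10) with $j=1$, a uniformly random DAG has $O(1)$ sources on average. By Wagner's result, the same is true of a uniformly random DAG without covered edges. Each source of $D_1$ reduces the number of choices of added edges by a factor of 4. By Jensen's inequality, each $U$ therefore yields $\Omega(2^{k(n-k)}a_{n-k})$ DAGs.

A resulting DAG has at most $k$ sources. One of them is $z$, and $[n]\setminus U$ is its set of proper descendants. So the DAG arises from at most $k$ sets $U$. Summing over $U$ and using (10) gives probability $\Omega\bigl(2^{-\binom k2}/(k\cdot k!)\bigr)$. □

**Upper Bounds.** Let $\mathbf O_j$ be the random DAG on $[j]$ which contains each edge $x\to y$ with $x<y$ independently with probability $1/2$. For each $j$, consider a property that $\mathbf O_j$ has with probability $p_j$. The probability that, for some $j$, the first $j$ vertices of some topological order of $\mathbf D$ have this property is
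$$O\Bigl(\sum_j\theta^jp_j\Bigr).\tag{11}$$
This follows from (10) by choosing the $j$ vertices in order, the DAG on them, the edges leaving them, and the DAG on the rest.

**Lemma 15.** *For $k\ge2$, the probability that $\mathbf D$ has at least $k$ covered edges is at most $2^{-k^2/2+O(k\log k)}$.*

*Proof.* Expose the parent sets of $\mathbf O_j$ in order. Given the earlier ones, the vertex $x$ is the head of a covered edge with probability at most $x2^{1-x}$. We cut a topological order of $\mathbf D$ after the $k$-th such head. By (11), the probability in question is
$$O\Bigl(\sum_{j_1<\dots<j_k}\theta^{j_k}\prod_{i=1}^kj_i\,2^{1-j_i}\Bigr).$$
Write $j_i=i+y_i$ with $y_i\ge0$, so that $j_i\le k(1+y_i)$. The sum is at most
$$2^{-\binom k2}\Bigl(\theta k\sum_{y\ge0}(1+y)(\theta/2)^y\Bigr)^k,$$
and the series converges because $\theta<2$. □

**Lemma 16.** *There is a constant $\beta>0$ such that, for all sufficiently large $k$, the class of $\mathbf D$ has $w\ge k$ with probability at most $2^{-\beta k^2}$.*

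*Proof.* It suffices to prove such a bound for the event $w=k$. Cut a topological order after the last vertex of $W$, say at position $j$. There are at most $\binom jkk^k$ choices for the positions of $W$ and their partition into chain components. Fix one choice. We bound the probability that $\mathbf O_j$ satisfies the conditions which it imposes.

Choose $\lceil k/3\rceil$ disjoint pairs of vertices, each within one component, and expose which of these pairs are edges. Some $\ell=\lceil k/6\rceil$ of the pairs are all edges or all non-edges. For any two of these $\ell$ pairs, at least one of the 16 adjacency patterns between them is forbidden:

- If they lie in the same component, chordality forbids a pattern that completes an induced 4-cycle.
- Otherwise, a pattern with exactly one edge is forbidden, since the vertices of a component have the same outside parents.

These conditions concern disjoint sets of potential edges, so they all hold with probability at most $(15/16)^{\binom\ell2}$.

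Moreover, the vertex $j$ has the same parents outside $W$ as another vertex of its component. This determines $j-k$ further potential edges. By (11), the probability that $w=k$ is
$$O\Bigl(k^k(15/16)^{\binom\ell2}\sum_{j\ge k}\binom jk\theta^j2^{k-j}\Bigr).$$
The sum equals $\theta^k(1-\theta/2)^{-k-1}=2^{O(k)}$, which proves the lemma. □

**Theorem 17.** *Let $\mathbf S$ be the size of the class of a uniformly random DAG on $[n]$, or the size of a uniformly random class on $[n]$. Let $N\to\infty$ and $\lambda=\lambda(N)$. Uniformly in $n\ge3\lambda$:*

1. *$\Pr[\mathbf S\ge N]=2^{-(1/2+o(1))\lambda^2}$. If $N$ is a factorial, the same estimate holds for $\Pr[\mathbf S=N]$.*
2. *$\Pr[\mathbf S=N]\ge2^{-(2+o(1))\lambda^2}$ for all $N$.*
3. *$\Pr[\mathbf S=N]=2^{-(2+o(1))\lambda^2}$ if $v_2(N)=o(\lambda)$, and in particular if $N$ is odd.*

*Proof.* We first treat a random DAG. Claim 2 follows from Theorem 8 and Lemma 14. For the lower bounds in claim 1, let $m$ be least with $m!\ge N$. Then $\mu(m!)\le m=(1+o(1))\lambda$, and we apply Lemma 14 to $m!$.

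By Lemma 16, there is a constant $C$ such that $w>C\lambda$ has probability at most $2^{-3\lambda^2}$. By Lemma 10, a class of size at least $N$ with $w\le C\lambda$ has rank at least $(1-o(1))\lambda$. Each of its members has at least that many covered edges. Lemma 15 now gives the upper bound in claim 1.

Suppose that such a class has size exactly $N$, where $v_2(N)=o(\lambda)$. By Lemma 11, one of its $N$ members has at least $(2-o(1))\lambda$ covered edges. Lemma 15 yields
$$\Pr[\mathbf S=N]\le2^{-3\lambda^2}+N\cdot2^{-(2-o(1))\lambda^2}.$$
Since $N=2^{o(\lambda^2)}$, this proves claim 3.

By Wagner's result, there are $\Theta(a_n)$ classes. So the probability of any size $N'$ for a random class is $\Theta(1/N')$ times its probability for a random DAG. The upper bounds carry over directly. So do the lower bounds, because they only use sizes $N'=2^{o(\lambda^2)}$. □

## 7 Conclusion

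Markov equivalence classes on $n$ vertices attain every size up to $(n!)^{1/2-o(1)}$, and parity prevents a larger exponent. The same construction and obstruction determine the probabilities of large odd sizes in the uniform model on the logarithmic scale.

Some questions remain. When $v_2(N)$ is not $o(\lambda)$, we do not determine $\mu(N)/\lambda$ in general. It lies between $1-o(1)$ and $2+o(1)$, and factorials attain the lower end. The constants in our construction are very large, so Theorem 8 says little about small $n$. Finally, uniformly random DAGs are dense, and it would be interesting to find an analogue of Theorem 17 for sparse models.

## References

Andersson, S. A.; Madigan, D.; and Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25(2):505–541.

Chan, S. H., and Pak, I. 2024. Computational complexity of counting coincidences. *Theoret. Comput. Sci.* 1015.

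Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI 1995*, 87–98.

Engel, R., and Schmid, D. 2026. Markov equivalence class sizes of affine preferential attachment graphs. *arXiv:2612.04250*.

Ganian, R.; Hamm, T.; and Talvitie, T. 2020. An efficient algorithm for counting Markov equivalent DAGs. In *Proceedings of AAAI 2020*.

Gillispie, S. B., and Perlman, M. D. 2001. Enumerating Markov equivalence classes of acyclic digraph models. In *Proceedings of UAI 2001*.

Gillispie, S. B., and Perlman, M. D. 2002. The size distribution for Markov equivalence classes of acyclic digraph models. *Artif. Intell.* 141(1/2):137–155.

He, Y., and Yu, B. 2016. Formulas for counting the sizes of Markov equivalence classes of directed acyclic graphs. *arXiv:1610.07921*.

He, Y.; Jia, J.; and Yu, B. 2015. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *J. Mach. Learn. Res.* 16:2589–2609.

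Jahn, E.; Eberhardt, F.; and Schulman, L. J. 2025. Lower bounds on the size of Markov equivalence classes. *arXiv:2506.20933*.

Katz, D.; Shanmugam, K.; Squires, C.; and Uhler, C. 2019. Size of interventional Markov equivalence classes in random DAG models. *arXiv:1903.02054*.

Kravitz, N., and Sah, A. 2021. Linear extension numbers of $n$-element posets. *Order* 38:49–66.

Porwal, V.; Srivastava, P.; and Sinha, G. 2021. Universal lower bound for learning causal DAGs with atomic interventions. *arXiv:2111.05070*.

Radhakrishnan, A.; Solus, L.; and Uhler, C. 2018. Counting Markov equivalence classes for DAG models on trees. *Discrete Appl. Math.* 244:170–185.

Robinson, R. W. 1973. Counting labeled acyclic digraphs. In *New Directions in the Theory of Graphs*, 239–273. Academic Press.

Schmid, D., and Sly, A. 2022. On the number and size of Markov equivalence classes of random directed acyclic graphs. *arXiv:2209.04395*.

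Sedláček, J. 1970. On the minimal graph with a given number of spanning trees. *Canad. Math. Bull.* 13:515–517.

Stanley, R. P. 1973. Acyclic orientations of graphs. *Discrete Math.* 5:171–178.

Studený, M. 2005. *Probabilistic Conditional Independence Structures*. Springer.

Verma, T., and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Proceedings of UAI 1990*, 255–270.

Wagner, S. 2013. Asymptotic enumeration of extensional acyclic digraphs. *Algorithmica* 66(4):829–847.

Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2021. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. In *Proceedings of AAAI 2021*.
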